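# Path Consistency with Minimum Edges via Domination

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PCME (Path Consistency with Minimum Edges) problem asks for the fewest edges of a graph that explain all its edges under a given list of removal rules. Chang stated three results about it: it is NP-hard, a greedy algorithm approximates it within $\ln|E_4|$, and this ratio is best possible. Here $E_4$ is the set of edges left unexplained by the irremovable edges, and the ratio counts only removable edges. We derive both hardness results from one observation: on a cone over a graph, PCME is exactly the Dominating Set problem. This works with first order rules and assumes only $\mathbf{P}\ne\mathbf{NP}$ for the lower bound. The greedy guarantee is false as stated, and we give a counterexample. For first order rules, we prove the ratio $\ln|E_4|+2$ for a different greedy algorithm. For second order rules, no polynomial-time algorithm has a logarithmic ratio, unless **NP** has quasi-polynomial time algorithms.

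## 1 Introduction

The PC algorithm [13] builds a causal graph by deleting an edge whenever its endpoints are independent given some of their neighbors. One deletion can block another, so the output varies with the order of the tests. Colombo and Maathuis [3] modify the algorithm to remove this dependence. Chang [1] instead lists all admissible deletions in advance and asks for the sparsest graph they allow. This is the PCME problem.

Chang proves NP-hardness [1, Theorem 3] and a logarithmic lower bound on the approximation ratio [1, Theorem 6]. These are the only earlier proofs for PCME that we know of. They sort the edges into four categories, encode *Set Cover* with three kinds of edges and two special nodes, and convert solutions in both directions. We use one special node and one kind of rule. The solutions of our instance are the dominating sets of a given graph, so there is nothing to convert.

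The matching upper bound [1, Theorem 5] cannot be given a simpler proof, because it is false. We show this and then prove a replacement, which uses another algorithm, has an additive constant 2, and is restricted to first order rules. We also show that this restriction is necessary under a standard complexity assumption.

Our tools come from the study of spanners. When every triangle gives a rule for each of its sides, PCME is the minimum 2-spanner problem. Peleg and Schäffer [12] proved that problem NP-hard, which implies the NP-hardness of PCME, but through a reduction that our proof does not need. Joining new nodes to a base graph to encode a covering problem is a device used by Kortsarz [10]. Selecting dense stars greedily is due to Kortsarz and Peleg [11].

Section 2 proves NP-hardness. Section 3 gives the counterexample and the new algorithm, and Section 4 proves the upper and lower bounds on approximation. Sections 5 and 6 discuss and summarize the results.

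### The PCME Problem

We use the model of [1] and write $ij$ for the edge between $i$ and $j$.

**Definition 1.** *The PC Region*
A PC region $(G,R)$ consists of a graph $G=(V,E)$ and a list $R$ of **removal rules**. A rule for the edge $ij$ is a pair $(ij,S)$, where $S$ is a nonempty set of common neighbors of $i$ and $j$. Its **explanatory edges** are $is$ and $js$ for $s\in S$, and its **order** is $|S|$. The order of the region is the largest order of a rule.

A rule records that $i$ and $j$ were found independent given $S$. As in the reduction of [1], the list of rules is an arbitrary part of the input. A set $F\subseteq E$ **explains** an edge $e$ if $F$ contains $e$ or contains all explanatory edges of some rule for $e$.

**Problem 1.** The *PCME* Problem
Find a smallest set of edges that explains every edge of $G$.

Let $E_1$ be the set of edges that have no rule. Every solution contains $E_1$. Let $E_4$ be the set of edges that $E_1$ does not explain. The ratios in [1] refer to the following version, in which $E_1$ is not counted.

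**Problem 2.** The Stage 2 *PCME* Problem
Find a smallest $X\subseteq E\setminus E_1$ such that $X\cup E_1$ explains every edge of $E_4$.

Chang also excludes from $X$ the edges that are explained by $E_1$ and are explanatory in no rule. Such edges can be dropped from any solution, so this makes no difference.

## 2 NP-hardness of the PCME Problem

**Definition 2.** *The Dominating Set Problem*
A set $D$ of nodes dominates a graph $H$ if every node is in $D$ or has a neighbor in $D$. The problem is to find a smallest such set.

This problem is NP-hard [6, problem GT2]. Isolated nodes lie in every dominating set, so we may assume that $H$ has none.

The **cone** over $H$ is the following first order PC region. Add a node $c$, and join it to every node $v$ of $H$ by a **spoke** $cv$. For every node $v$ of $H$ and every neighbor $u$ of $v$ in $H$, add the rule $(cv,\{u\})$.

**Lemma 1.** In the cone, $E_1=E(H)$ and $E_4$ is the set of spokes. The set $E(H)\cup\{cv : v\in D\}$ explains every edge if and only if $D$ dominates $H$.

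*Proof.* The edges with a rule are exactly the spokes, and every rule has a spoke among its explanatory edges. This identifies $E_1$ and $E_4$. The rule $(cv,\{u\})$ needs the edge $uv$, which is present, and the spoke $cu$. Hence $cv$ is explained exactly when $v$ or one of its neighbors is in $D$. □

So the solutions of the cone are the dominating sets of $H$, and the two optima differ by $|E(H)|$. The cone is built in polynomial time, which completes the proof.

**Theorem 2.** The *PCME* problem is NP-hard, even for first order regions.

## 3 A Greedy Algorithm

### Single Edges Are Not Enough

Chang's algorithm [1, Algorithm 1] starts from $E_1$ and repeatedly selects one edge that explains the most new edges of $E_4$.

**Theorem 3.** For every $n\ge2$, there is a first order region with $|E_4|=\binom n2$ on which Chang's algorithm has stage 2 ratio at least $(n-1)/2$, however ties are broken.

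*Proof.* Take the complete graph on $\{o,c,1,\dots,n\}$, with the rules $(ci,\{o\})$ and $(ij,\{c\})$ for $1\le i\le n$ and $i<j\le n$. Then $E_1$ consists of the edges at $o$, and $E_4$ consists of the edges $ij$. The $n$ edges $ci$ form a stage 2 solution.

As long as no edge $ci$ has been selected, selecting one explains nothing new, whereas selecting a new edge $ij$ explains $ij$ itself. The algorithm therefore never selects an edge $ci$, and it selects all $\binom n2$ edges $ij$. □

For $n=12$ the ratio is at least $5.5$, which exceeds $\ln 66+1$. Counting $E_1$ does not help, since Problem 1 has a solution with $2n+1$ edges. The faulty step in [1] is the averaging over an optimal solution. It needs some single edge of that solution to make average progress, and this fails when edges are useful only in pairs.

### Selecting Stars

Let the region be of first order. For $e\in E_4$ and a node $v$, define the set $Q_v(e)$ in two cases:

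1. If $v$ is an endpoint of $e$, then $Q_v(e)=\{e\}$.
2. If $(e,\{v\})$ is a rule, then $Q_v(e)$ is the set of its explanatory edges outside $E_1$.

Otherwise $Q_v(e)$ is undefined, and conditions involving it are taken to be false. When defined, it consists of one or two edges of $E\setminus E_1$ at $v$. A set $X\cup E_1$ explains $e$ if and only if $Q_v(e)\subseteq X$ for some $v$.

The algorithm maintains a set $U\subseteq E_4$ of pending edges and has two kinds of **moves**:

1. A **single move** selects one edge $f\notin E_1$. It gains every $e\in U$ with $Q_v(e)=\{f\}$ for some $v$.
2. A **star move** at a node $v$ selects a nonempty set $Y\subseteq E\setminus E_1$ of edges at $v$. It gains every $e\in U$ with $Q_v(e)\subseteq Y$.

The **density** of a move is the number of edges it gains divided by the number it selects.

**Algorithm 1** Greedy Selection of Edges and Stars
```
1: X ← ∅, U ← E_4
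2: while U is not empty do
3:     Find a move of maximum density.
4:     Add the selected edges to X.
5:     Delete the gained edges from U.
6: end while
7: return X
```

Any pending edge gains itself in a single move, so the maximum density is at least 1. The algorithm thus stops within $|E_4|$ rounds, and it returns a stage 2 solution.

### Complexity

Single moves can be enumerated. A densest star at $v$ is found by the usual minimum cut method for dense subgraphs (see [7]), as follows.

Fix $\lambda\ge0$. Make a left node for each $e\in U$ with $Q_v(e)$ defined, and a right node for each edge $f\notin E_1$ at $v$. Add arcs of capacity 1 from a source to the left nodes, of infinite capacity from $e$ to each $f\in Q_v(e)$, and of capacity $\lambda$ from the right nodes to a sink. The right nodes on the source side of a minimum cut form a set $Y$ maximizing $\mathrm{gain}(Y)-\lambda|Y|$.

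Every density is a fraction $p/q$ with $0\le p\le|E|$ and $1\le q\le|E|$. Take the largest such fraction $\lambda$ for which the maximum is positive. (If there is none, no star at $v$ gains anything.) The maximizer has density above $\lambda$, and no star has density above the next fraction, so the maximizer is a densest star. Hence Algorithm 1 runs in polynomial time.

## 4 Approximation

Consider a first order region with $m=|E_4|\ge1$. Let $X^*$ be an optimal stage 2 solution and let $k=|X^*|$. Since $E_4$ is itself a solution, $1\le k\le m$.

**Lemma 4.** If the maximum density in a round is $\rho$, then at the start of that round
$$|U|\le k\rho+\min(k\rho,\,k^2).$$

*Proof.* For each $e\in U$, fix a node $v(e)$ with $Q_{v(e)}(e)\subseteq X^*$.

The star formed by the edges of $X^*$ at $v$ gains every $e$ with $v(e)=v$. So there are at most $\rho\deg_{X^*}(v)$ such edges $e$. Summing over $v$ gives $|U|\le2k\rho$.

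If $Q_{v(e)}(e)$ has one edge, then $e$ is gained by one of the $k$ single moves from $X^*$. This accounts for at most $k\rho$ edges. Otherwise $Q_{v(e)}(e)$ is a two-edge path in $X^*$, and $e$ joins its ends. This accounts for at most $k^2$ edges. Hence $|U|\le k\rho+k^2$. □

**Theorem 5.** On first order regions with $E_4\neq\emptyset$, Algorithm 1 has approximation ratio at most $\ln|E_4|+2$ for the stage 2 problem. Adding $E_1$ to its output gives the same ratio for Problem 1.

*Proof.* We use prices, as in the analysis of *Set Cover* in [14]. An edge gained in a round of density $\rho$ has price $1/\rho\le1$. The prices sum to at least $|X|$.

For $0<t<1$, let $N(t)$ be the number of edges with price above $t$. If there are any, they are all pending at the start of the first round with $\rho<1/t$. Lemma 4 and $|U|\le m$ give
$$N(t)\le\min(m,\,k/t)+\min(k^2,\,k/t).$$
For $M\ge k$ we have $\int_0^1\min(M,k/t)\,dt=k+k\ln(M/k)$. Therefore
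$$|X|\le\int_0^1N(t)\,dt\le 2k+k\ln\frac mk+k\ln k=k(\ln m+2).$$
Adding $|E_1|$ to both $|X|$ and $k$ preserves this upper bound on the ratio. □

The leading constant is optimal, again by Lemma 1.

**Theorem 6.** Let $0<\varepsilon<1$. Unless $\mathbf{P}=\mathbf{NP}$, no polynomial-time algorithm approximates the stage 2 problem within $(1-\varepsilon)\ln|E_4|$, even on first order regions.

*Proof.* By Lemma 1, the stage 2 problem on the cone over $H$ is the *Dominating Set* problem on $H$, and $|E_4|=|V(H)|$. That problem is NP-hard to approximate within $(1-\varepsilon)\ln|V(H)|$. □

The last fact is the *Set Cover* threshold in its standard graph form (compare [2]), and we recall the translation for completeness. Dinur and Steurer [4, Corollary 1.5], strengthening Feige [5], prove that *Set Cover* is NP-hard to approximate within $(1-\varepsilon)\ln n$, where $n$ is the size of the instance. Form a clique on the sets and join each set to its elements. This graph has at most $n$ nodes. Every cover dominates it, and a dominating set becomes a cover when each element in it is replaced by a set containing that element. This replacement is all that remains of the exchange argument in [1], and Theorem 2 does not use it.

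### Second Order Rules

Theorem 5 does not extend to higher orders. To show this we use the following problem.

**Definition 3.** *The Min-Rep Problem*
The input is a bipartite graph with at least one edge, on $n$ nodes called **labels**. Each side is partitioned into groups. A **superedge** is a pair of groups joined by at least one edge. The problem is to find a smallest set of labels that, for every superedge, contains both ends of one of its edges.

Kortsarz [10] proved that, for every fixed $0<\delta<1$, *Min-Rep* has no polynomial-time approximation within $2^{\log^{1-\delta}n}$, unless $\mathbf{NP}\subseteq\mathbf{DTIME}(n^{\operatorname{polylog}n})$. We combine its encoding as a covering problem with pairs [9, Theorem 3] with the replication of nodes used in [10].

**Theorem 7.** Let $0<\varepsilon<1$. Unless $\mathbf{NP}\subseteq\mathbf{DTIME}(n^{\operatorname{polylog}n})$, neither Problem 1 nor Problem 2 has a polynomial-time approximation within $2^{\log^{1-\varepsilon}|E|}$ on second order regions.

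*Proof.* Take a *Min-Rep* instance with optimum $\mu\ge2$. Let $H$ have a node for each label, a node for each superedge, and one more node $o$. Join each label to $o$ and to every superedge involving its group. Put $t=|E(H)|$, and add nodes $c_1,\dots,c_t$, each joined to all nodes of $H$. For each $a\in\{1,\dots,t\}$, add the following rules:

1. $(c_ax,\{o\})$ for every label $x$;
2. $(c_aq,\{x,y\})$ for every superedge $q$ and every edge $xy$ of $q$.

Then $E_1$ consists of $E(H)$ and the edges $c_ao$, so $|E_1|=2t$. The set $E_4$ consists of the edges $c_aq$. A set $X\subseteq E\setminus E_1$ is a stage 2 solution exactly when, for all $a$ and $q$, it contains $c_aq$ or contains both $c_ax$ and $c_ay$ for some edge $xy$ of $q$.

Repeating an optimal set of labels at every $c_a$ shows that both problems have optimum at most $t\mu+2t\le2t\mu$. So an $\alpha$-approximation for either gives a stage 2 solution $X$ with $|X|\le2\alpha t\mu$. Some $c_a$ has at most $2\alpha\mu$ neighbors in $X$. Among these, keep the labels and replace each superedge by the ends of one of its edges. The result is a *Min-Rep* solution of size at most $4\alpha\mu$.

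Since $|E|=n^{O(1)}$, the value $\alpha=2^{\log^{1-\varepsilon}|E|}$ satisfies $4\alpha\le2^{\log^{1-\varepsilon/2}n}$ for large $n$. This contradicts Kortsarz's theorem. □

## 5 Discussion

### A Distribution for the Counterexample

The region in Theorem 3 arises from exact independence tests of order at most one. Put $a=1/(4n)$ and take Gaussian variables with correlations
$$r_{oc}=\tfrac12,\qquad r_{oi}=a,\qquad r_{ci}=\tfrac a2,\qquad r_{ij}=\tfrac{a^2}4.$$
The correlation matrix is strictly diagonally dominant, hence positive definite, and it has no zero entry. Variables $x$ and $y$ are independent given $z$ exactly when $r_{xy}=r_{xz}r_{zy}$. The only such identities are $r_{ci}=r_{co}r_{oi}$ and $r_{ij}=r_{ic}r_{cj}$, which give precisely the rules of Theorem 3.

### Covering with Pairs

Hassin and Segev [8] studied general covering by pairs, including the poor worst-case behavior of a greedy algorithm. First order PCME is easier because its pairs lie in stars and each pair explains at most one edge.

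Stars alone cost a factor of 2, since an edge belongs to two of them. Lemma 4 confines this loss to $k^2$ pending edges, and the resulting term $k\ln k$ is absorbed by $k\ln(m/k)$. This step is what we add to the method of [11] to obtain the leading constant 1. It counts edges, so we make no claim for the weighted problem. We also do not know the best additive constant.

## 6 Conclusion

PCME on a cone is *Dominating Set*. This one identity gives both hardness results of [1], for first order rules and with the lower bound assuming only $\mathbf{P}\ne\mathbf{NP}$. The greedy guarantee of [1] is false. For first order regions, selecting stars as well as single edges achieves $\ln|E_4|+2$, whose leading term is optimal for the stage 2 problem unless $\mathbf{P}=\mathbf{NP}$. For second order regions, a logarithmic ratio is impossible in polynomial time unless **NP** has quasi-polynomial time algorithms.
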